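# Exact Efficiency Bounds for Multiple-Robust Estimation Under Informative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple-robust estimator for survey nonresponse is consistent if any one of its working models is correct, but its efficiency usually requires several correct models at once. We determine the best precision available when the only modeling assumption is that some working model is correct. Under informative Poisson sampling, we derive the variance bound for regular estimators and the exact local asymptotic minimax risk over all estimators. For each bound, we construct one estimator that attains it whichever model is correct. Both bounds agree with that of Morikawa, Beppu and Aida when a response model is correct. Otherwise they can be smaller by an arbitrary factor, and we characterize exactly when regular estimators fail to be minimax. The regular estimator has uniformly valid confidence intervals and tolerates $\exp\{o(\nu^{1/2})\}$ models at nominal sample size $\nu$, a limit that is sharp. It can also use external summary statistics that involve the outcome.

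## 1 Introduction

Survey data reach the analyst through two selection steps. Units are first drawn with unequal probabilities, which may be related to the outcome even after adjustment for covariates. Some sampled units then fail to respond. The sampling weights describe the first step, whereas the second has to be modeled.

Double-robust estimators protect against a modeling error by combining a response model with an outcome model (Kim and Haziza, 2014). Multiple-robust estimators accept $J$ response models and $K$ outcome models, and are consistent if one of them is correct (Han and Wang, 2013; Han, 2014; Chen and Haziza, 2017). Building on Morikawa, Terada and Kim (2025), Morikawa, Beppu and Aida (2023), hereafter MBA, obtained such estimators under informative sampling. Their Theorems 3 and 4 give consistency with one correct model. Efficiency requires a correct response model, a correct outcome model and, when covariates are known for the whole population, a correct model for an augmentation function.

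Efficiency of this local kind is customary for unions of models (Robins and Rotnitzky, 2001). A smaller variance is available when a particular outcome model is known to be correct (Chamberlain, 1987; Tan, 2007). Balancing methods give root-$n$ inference when one nuisance function is sparse and the other is arbitrary (Athey et al., 2018; Wang and Shah, 2024). Liu et al. (2023) removed the need to know which is sparse, and left efficiency open. Gu et al. (2026) and Gu (2026) obtained sharp rates for general function classes, and the former also minimize the variance when the outcome class is trusted. These results do not give the optimal constant for a union of working models.

We find that constant and attain it. There are three regimes.

1. If a response model is correct, the bound of MBA is optimal, and no other model has to be correct to attain it.
2. If the only correct model is an outcome model, the optimal variance is generally smaller. It is attainable without knowing which model is correct.
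3. If several outcome models are correct and no response model is, a nonlinear estimator can beat every regular estimator in local worst-case risk. The exact risk is that of a Gaussian problem on a union of subspaces, a type of problem whose rates were studied by Cai and Low (2004).

We also allow the lists of models to grow. Finally, using the argument of Hu et al. (2022), we admit external statistics that depend on the outcome, an extension that MBA left for future work.

## 2 Basic Setup

### 2.1 Notation

The population consists of $N$ independent copies of $(X,Z,W,Y,\delta,R)$, with $N$ known. Here $X$ and $Z$ are covariates, $W$ is the sampling weight, $Y$ is the outcome, and $\delta$ and $R$ indicate sampling and response. Write $V=(X,Z,W)$. We observe $(V,R)$ when $\delta=1$, and also $Y$ when $\delta=R=1$.

We use the three settings of MBA. In Setting 1, $X$ is known for every unit. In Setting 2, nothing is recorded for unsampled units. Setting 3 adds an external statistic to Setting 2.

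**Condition 1.** $P(\delta=1\mid V,Y)=1/W$ and $P(R=1\mid V,Y,\delta=1)=\pi(V)$.

The target $\theta^*\in\Theta\subset\mathbb R^q$ solves $\Psi(\theta)=E(U_\theta)=0$, where
$$U_\theta=A_\theta(V)T+b_\theta(V)$$
and $T=T(V,Y)\in\mathbb R^p$ is a known function. This form covers moments, ratios and regression coefficients, including both examples of MBA. Put
$$\mu(v)=E(T\mid V=v),\quad \Sigma(v)=\operatorname{var}(T\mid V=v),\quad A=A_{\theta^*},\quad B=-\Psi'(\theta^*)^{-1}.$$

The analyst has a list of $J$ models for $\pi$ and a list of $K$ models $\mu_k(\cdot\,;\beta)$ for $\mu$. A model is *correct* if one of its members equals the true function almost surely. A list is correct if it contains a correct model.

**Condition 2.** At least one of the $J+K$ models is correct.

Let $\mathcal M$ be the set of laws satisfying Conditions 1 and 2. The regularity conditions S1–S5 are in the supplementary material. None imposes smoothness on $\pi$, $\mu$ or $\Sigma$ as functions of $v$. They include a bound $W\le\bar w$, and we call $\nu=N/\bar w$ the nominal sample size. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|f\|^2=E|f(V)|^2$, and $a^{\otimes2}=aa^\top$.

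### 2.2 Augmented estimating functions

For a $q\times p$ weight function $\omega(v)$, a regression function $m(v)$ and an augmentation function $c(x)$, define
$$S_\theta(\omega,m,c)=\delta W\{A_\theta m+b_\theta+R\,\omega(T-m)\}+(1-\delta W)c(X).$$
Condition 1 gives
$$E\,S_\theta(\omega,m,c)=\Psi(\theta)+E\{(\pi\omega-A_\theta)(\mu-m)\}.\tag{1}$$

Let $g=A\mu+b_{\theta^*}$ and $c^*(X)=E\{(W-1)g\mid X\}/E(W-1\mid X)$, with $0/0=0$. In Settings 2 and 3, augmentation functions are constants, and conditioning on $X$ is dropped throughout. The efficient influence function in Theorem 1 of MBA and its variance are
$$\varphi_0=B\,S_{\theta^*}(A/\pi,\mu,c^*),\qquad \Omega_0=E(\varphi_0^{\otimes2}).$$
We also need the part that does not involve the residual $T-\mu$:
$$\varphi_1=B\{\delta Wg+(1-\delta W)c^*\},\qquad\Omega_1=E(\varphi_1^{\otimes2}).$$

## 3 Semiparametric Efficiency Bounds

### 3.1 Efficiency bounds in Settings 1 and 2

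Fix the lists and a law $P\in\mathcal M$. A *path* is a family $P_t\in\mathcal M$, for small $t\ge0$, under which $(V,Y,\delta,\delta R)$ has density $1+ts_t$ relative to $P$. We require $\sup|ts_t|\to0$ and $s_t\to s$ in $L^2(P)$ as $t\to0$. The *score* is the conditional mean of $s$ given the observed data.

An estimator is *regular* if $N^{1/2}\{\hat\theta-\theta(P_t)\}$, under $P_t$ with $t=N^{-1/2}$, has the same limit law along every path. For an arbitrary estimator, a finite set $I$ of paths and $\kappa>0$, define the local risk
$$\rho_N(\hat\theta;I,\kappa)=\max_{(P_t)\in I}E_{P_t}\min\{\kappa,\;N|\hat\theta-\theta(P_t)|^2\},\qquad t=N^{-1/2}.$$

If a response model is correct at $P$, set $\varphi=\varphi_0$, $\Omega=\Omega_0$ and $\mathcal R=\operatorname{tr}\Omega_0$.

Otherwise, let $\mathcal K$ index the correct outcome models, and let $\dot\mu_k$ be the $\beta$-derivative of model $k\in\mathcal K$ at its true parameter. Let $\mathcal S$ be the span of the columns of all the $\dot\mu_k$, and let $d=\dim\mathcal S$. Choose a $p\times d$ function $e(v)$ whose columns form a basis of $\mathcal S$, normalized by
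$$E(\pi W^{-1}e^\top\Sigma^{-1}e)=I_d .$$
Let $\mathcal H_k$ be the subspace of those $h\in\mathbb R^d$ for which $eh$ lies in the column span of $\dot\mu_k$. Put $\mathcal H=\bigcup_{k\in\mathcal K}\mathcal H_k$ and $\Lambda=B\,E(Ae)$. Define
$$\psi=\delta R\,e^\top\Sigma^{-1}(T-\mu),\qquad\varphi=\varphi_1+\Lambda\psi,\qquad\Omega=E(\varphi^{\otimes2})=\Omega_1+\Lambda\Lambda^\top,$$
$$\mathcal R_0=\inf_{D}\sup_{h\in\mathcal H}E_{\xi\sim N(h,I_d)}|D(\xi)-\Lambda h|^2,\qquad\mathcal R=\operatorname{tr}\Omega_1+\mathcal R_0 ,$$
where the infimum is over all measurable rules $D$.

**Theorem 1.** *In Settings 1 and 2, let $P\in\mathcal M$ satisfy S1, S2 and S4.*

*(i) The asymptotic covariance matrix of every regular estimator is at least $\Omega$.*

*(ii) Every estimator satisfies $\sup_{I,\kappa}\liminf_N\rho_N(\hat\theta;I,\kappa)\ge\mathcal R$.*

*(iii) Suppose no response model is correct. Then $\Omega\le\Omega_0$, with equality if and only if the columns of $W\Sigma A^\top/\pi$ belong to $\mathcal S$. Moreover, $\mathcal R\le\operatorname{tr}\Omega$, with equality if and only if a single $\mathcal H_k$ contains all rows of $\Lambda$.*

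Section 4 shows that both bounds are attained. The gap between them arises because a regular estimator must be locally unbiased along each correct outcome model, so it pays for their whole span. The truth, however, can only move within their union. Such intersections occur, for instance, when two regression models add different superfluous covariates to a correct one.

### 3.2 Efficiency bound in Setting 3

Let the external parameter $\tau$ be defined by an estimating function of the form in Section 2.1, with the same $T$. It may thus involve the outcome. Apply the Setting 2 definitions to $(\theta,\tau)$, and partition $\varphi$ and $\Omega$ accordingly.

**Condition 3.** The two sources share the value $\tau^*$. The external estimator $\tilde\tau$ is independent of the survey, and $N_1^{1/2}(\tilde\tau-\tau^*)\to N(0,\Sigma_1)$ in distribution. Here $\Sigma_1$ is positive definite and has a consistent estimator $\tilde\Sigma_1$, and $N_1/N\to\rho\in(0,\infty)$.

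As in Hu et al. (2022) and MBA, consider estimators with an expansion
$$\hat\theta=\theta^*+N^{-1}\sum_{i=1}^N\phi_i+F_0(\tilde\tau-\tau^*)+o_p(N^{-1/2}),$$
where $\phi_i$ is a centered, square-integrable function $\phi$ of unit $i$'s data and $F_0$ is a matrix. Regularity is required along every path. The external law is assumed to follow each path contiguously, keeping the same value of $\tau$, with $\tilde\tau$ regular.

**Lemma 1.** *Under Condition 3 and the assumptions of Theorem 1 for $(\theta,\tau)$, every such estimator has asymptotic covariance matrix at least*
$$\Omega_{\rm ext}=\Omega_{\theta\theta}-\Omega_{\theta\tau}(\Omega_{\tau\tau}+\Sigma_1/\rho)^{-1}\Omega_{\tau\theta}.$$

## 4 Adaptive Estimators

### 4.1 Optimal regular estimator in Settings 1 and 2

The estimator tests both lists and replaces the fit from a rejected list. Under Condition 2, rejection of one list indicates that the other can be trusted.

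Let $\mathcal F$ and $\mathcal G$ be the finite nets of the response and outcome lists given by S3, and put $H=\log(\nu|\mathcal F||\mathcal G|)$. For uniformly Lipschitz models with at most $d_0\ge1$ parameters in a fixed ball,
$$H=O\{\log(J+K)+d_0\log\nu\}.$$
Given a tuning parameter $L\ge1$, split the units at random into three parts of size $N_0=\lfloor N/(4L)\rfloor$ and a fourth of size $N_4=N-3N_0$. Let $\mathbb P_j$ denote the average over part $j$, and set
$$\lambda=(\bar wH/N_0)^{1/2},\qquad r=L\lambda .$$

**Step 1 (initial fits).** From part 1, compute nonparametric estimates $\check\pi$, $\check\mu$ and $\check\Sigma$. Let $\hat\pi\in\mathcal F$ and $\hat\mu\in\mathcal G$ minimize
$$\ell_\pi(f)=\mathbb P_2\,\delta W(R-f)^2,\qquad\ell_\mu(m)=\mathbb P_2\,\delta WR|T-m|^2 .$$
Let $\tilde\Psi(\theta)=\mathbb P_2S_\theta(A_\theta/\hat\pi,\hat\mu,0)$. Let $\tilde\theta$ minimize $|\tilde\Psi|$ over a $\nu^{-1}$-net of $\Theta$ with $O(\nu^q)$ points. Put $\tilde A=A_{\tilde\theta}$ and $\tilde B=-\tilde\Psi'(\tilde\theta)^{-1}$. Using part 1 and $\tilde\theta$, compute an estimate $\check c$ of $c^*$.

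The nonparametric estimates need only be consistent, at any rate (S5). Lemma 2 supplies estimates with this property at every law.

**Step 2 (tests).** Collect the candidates close to the fits:
$$\hat{\mathcal F}=\{f\in\mathcal F:\mathbb P_2\delta W(f-\hat\pi)^2\le r^2\},\qquad\hat{\mathcal G}=\{m\in\mathcal G:\mathbb P_2\delta W|m-\hat\mu|^2\le r^2\}.$$
Each list is associated with the following objects, where $\iota$ ranges over the coordinate vectors of $\mathbb R^q$.

| | Response list | Outcome list |
|---|---|---|
| Initial function $u^0$ | $\tilde A/\hat\pi$ | $\hat\mu$ |
| Target $\zeta$ | $\tilde A$ | $RT$ |
| Directions $\mathcal A$ | $\pm\iota(m-\hat\mu)^\top$, $m\in\hat{\mathcal G}$ | $\pm(1/f-1/\hat\pi)\tilde A^\top\iota$, $f\in\hat{\mathcal F}$ |
| Cost $Q(v,u)$ | $(w/\bar w)\operatorname{tr}\{u\check\Sigma(v)u^\top\}$ | $\lvert u-\check\mu(v)\rvert^2$ |

Define $\Delta(u,a)=\delta W\langle Ru(V)-\zeta,a(V)\rangle$. Reject the response list if
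$$\ell_\pi(\hat\pi)>\ell_\pi(\check\pi)+r^2\quad\text{or}\quad\max_{a\in\mathcal A}\mathbb P_2\Delta(u^0,a)>r^2 .$$
Apply the same rule to the outcome list, using $\ell_\mu$, $\hat\mu$, $\check\mu$ and the last column.

**Step 3 (replacement).** For a rejected list, pass through the units $i=1,\dots,N_0$ of part 3. Write $\Delta_i$ for $\Delta$ evaluated at unit $i$, and let $\eta=1/(\bar wL^2)$. Let $a_i$ be the average of $a\in\mathcal A$ with weights proportional to $\exp\{\eta\sum_{j<i}\Delta_j(u_j,a)\}$. Define
$$u_i(v)=\arg\min_{|u|\le L}\{Lr^2Q(v,u)+\langle u,a_i(v)\rangle\},\qquad\bar u=N_0^{-1}\sum_iu_i .$$
Set
$$(\hat\omega,\hat m)=\begin{cases}(\bar u,\hat\mu)&\text{if the response list is rejected},\\(\tilde A/\hat\pi,\bar u)&\text{if only the outcome list is rejected},\\(\tilde A/\hat\pi,\hat\mu)&\text{otherwise}.\end{cases}$$

**Step 4 (estimation).** With $\hat S=S_{\tilde\theta}(\hat\omega,\hat m,\check c)$, let $\hat\theta_{\rm reg}$ be the projection of $\tilde\theta+\tilde B\,\mathbb P_4\hat S$ onto $\Theta$. Let $\hat\Omega=\mathbb P_4(\tilde B\hat S)^{\otimes2}$. If $\tilde\Psi'(\tilde\theta)$ is singular, take $\tilde B=0$.

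*Remark.* Balancing the plausible errors of one fit while penalizing variance follows Athey et al. (2018), Wang and Shah (2024), Liu et al. (2023), Gu et al. (2026) and Gu (2026). Step 3 borrows exponential weighting from online constrained optimization and multicalibration (Agrawal and Devanur, 2015; Lee et al., 2021).

**Theorem 2.** *In Settings 1 and 2, let $\mathcal M_N$ be the set of laws in $\mathcal M$ satisfying S1 and S2, and assume S3. The lists and $\bar w$ may depend on $N$. There are constants $C$ and $L_0$, depending only on $p$, $q$ and the constant $M$ in S1–S2, such that the following hold.*

*(i) If $L\ge L_0$, then $\sup_{P\in\mathcal M_N}E|\hat\theta_{\rm reg}-\theta^*|\le C(\nu^{-1/2}+L^4H/\nu)$.*

*Suppose further that $L\to\infty$ and $L^5H/\nu^{1/2}\to0$.*

*(ii) For each coordinate $j$, the interval*
$$\hat\theta_{{\rm reg},j}\pm z_{1-\alpha/2}\{(\hat\Omega_{jj}+\bar w/L)/N_4\}^{1/2}$$
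*has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal M_N$.*

*(iii) Fix $\bar w$ and a law $P$ that belongs to $\mathcal M_N$ for all large $N$. Under S4 and S5,*
$$N^{1/2}(\hat\theta_{\rm reg}-\theta^*)=N^{-1/2}\sum_{i=1}^N\varphi(\text{unit }i)+o_p(1),\qquad\hat\Omega\to\Omega\ \text{in probability}.$$
*In particular, for fixed lists, $\hat\theta_{\rm reg}$ is regular and attains the bound in Theorem 1(i).*

Thus one correct model, of either kind, gives an asymptotic variance no larger than the bound of MBA. A suitable $L$ exists whenever $H=o(\nu^{1/2})$. The next result shows that the number of models cannot be increased further. The form of its rate parallels Gu et al. (2026) and Gu (2026).

**Theorem 3.** *Let $\theta=E(Y)$ and $M=4$. For all $J,K\ge1$ and $\nu\ge3$, there are lists of $J$ and $K$ single functions for which*
$$\inf_{\hat\theta}\sup_{P\in\mathcal M_N}E|\hat\theta-\theta^*|\ge C^{-1}\min\{1,\ \nu^{-1/2}+\log(J+K)/\nu\}.$$
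*Fix $\bar w$ and suppose $\liminf\nu^{-1/2}\log(J+K)>0$. There is a law $P_0$, at which both lists are correct, with the following property. No Wald interval whose center is efficient at $P_0$, and whose variance estimate is consistent there, has uniform asymptotic coverage $1-\alpha$.*

### 4.2 Locally minimax estimator in Settings 1 and 2

Now let the lists be fixed, with $H=O(\log N)$, and take $L=\log N$. If the response list is not rejected, set $\hat\theta_{\rm mm}=\hat\theta_{\rm reg}$.

Otherwise, choose one element of $\hat{\mathcal G}$ from each model represented there. Place the $\beta$-derivatives at these elements side by side in a matrix $\hat G(v)$, and put
$$\hat{\mathcal J}=\mathbb P_3\,\delta R\{\hat G^\top\check\Sigma^{-1}(T-\hat\mu)\}^{\otimes2}.$$
Take the orthonormal eigenvectors of $\hat{\mathcal J}$ whose eigenvalues exceed $N^{-1/4}$. Divide each by the square root of its eigenvalue, and use the results as the columns of $\hat O$. Define
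$$F=\check\Sigma^{-1}\hat G\hat O,\qquad\hat\Lambda=\tilde B\,\mathbb P_3(\delta W\tilde A\hat G)\hat O,$$
$$\hat\xi=N_4^{1/2}\,\mathbb P_4\,\delta RF^\top(T-\hat\mu),\qquad z(m)=N_4^{1/2}\,\mathbb P_3\,\delta RF^\top(m-\hat\mu).$$

Consider estimating $\hat\Lambda z$ under quadratic loss from one $N(z,I)$ observation, where $z$ ranges over the finite set $\{z(m):m\in\hat{\mathcal G}\}$. Let $\hat D$ be the minimax rule, which is the posterior mean of $\hat\Lambda z$ under a least favorable prior. Set
$$\hat\theta_{\rm mm}=\hat\theta_{\rm reg}+N_4^{-1/2}\{\hat D(\hat\xi)-\hat\Lambda\hat\xi\}.$$
If any ingredient is undefined, omit the correction. Armstrong et al. (2025) use corrections from least favorable Gaussian priors in a different problem, adaptation to an unknown bias.

**Theorem 4.** *In Settings 1 and 2, fix $\bar w$ and the lists as above. At every $P\in\mathcal M$ for which S1–S5 hold,*
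$$\sup_{I,\kappa}\limsup_N\rho_N(\hat\theta_{\rm mm};I,\kappa)=\mathcal R .$$

Hence $\mathcal R$ is the exact local asymptotic minimax risk. The estimator is not told which models are correct or where they intersect.

### 4.3 Optimal estimator in Setting 3

Apply Section 4.1 to $(\theta,\tau)$, and define
$$\hat\theta_{\rm ext}=\hat\theta_{\rm reg}+\hat\Omega_{\theta\tau}(\hat\Omega_{\tau\tau}+N\tilde\Sigma_1/N_1)^{-1}(\tilde\tau-\hat\tau_{\rm reg}).$$

**Theorem 5.** *Under Condition 3 and the assumptions of Theorem 2(iii) for $(\theta,\tau)$, we have $N^{1/2}(\hat\theta_{\rm ext}-\theta^*)\to N(0,\Omega_{\rm ext})$ in distribution. For fixed lists, $\hat\theta_{\rm ext}$ belongs to the class in Lemma 1 and attains its bound.*

## 5 Analytic Example

Let $\theta=E(Y)$, $T=Y$, $\mu=0$ and $\Sigma=1$. Higher conditional moments of $Y$ may depend on $W$, so the design may be informative. Let $X$ be uniform on $\{1,\dots,K\}$, $K\ge2$, and independent of $(Z,W)$. Suppose $\pi$ depends only on $(Z,W)$ and no response model is correct. Let outcome model $k$ be $\beta\,1(X=k)$.

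Then $\Omega_1=0$, the $\mathcal H_k$ are the coordinate axes of $\mathbb R^K$, and every entry of $\Lambda$ equals $\{K\,E(\pi/W)\}^{-1/2}$. Consequently,
$$\Omega_0=E(W/\pi),\qquad\Omega=\frac1{E(\pi/W)},\qquad\mathcal R\le\frac{16\log(\sqrt2K)}{K}\,\Omega .$$
For the last inequality, estimate $\sum_kh_k$ by $\max_k\xi_k+\min_k\xi_k$. The error is at most $2\max_k|\xi_k-h_k|$, and Jensen's inequality applied to $\exp(x/4)$ gives $E\max_k(\xi_k-h_k)^2\le4\log(\sqrt2K)$.

Both ratios $\Omega_0/\Omega$ and $\Omega/\mathcal R$ are therefore unbounded. For instance, if $W$ and $\pi$ are independent and uniform on $\{2,20\}$ and $\{0.1,0.9\}$, then $\Omega_0\approx61.1$ and $\Omega\approx7.27$.

## 6 Discussion

The assumption that makes a multiple-robust estimator consistent is also enough for optimal estimation. Our conclusions are stronger than those of MBA, but some regularity conditions are more restrictive. We require bounded weights and regression functions, exponential tails, and an estimating function that is affine in $T$. External parameters must be defined by estimating equations.

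Efficiency is proved at each law, and we do not claim uniform convergence to the bound; see Robins and Ritov (1997) for the obstacle. The intervals, in contrast, are uniformly valid. The gains over $\Omega_0$ rely on Condition 2, and nothing is claimed when all models are wrong.

The nets can be very large, and we have not studied finite-sample performance. The minimax problem in Setting 3 is not treated here. Neither is dependent selection, which Chiba and Morikawa (2026) study for non-informative designs.

# Supplementary material

## A Additional regularity conditions

The constants $M\ge1$ and $\bar w$ are known, and $\nu\ge3$. Bounds involving true functions hold almost surely.

**(S1)** $V$ is Euclidean, $1\le W\le\bar w$, $\pi\ge1/M$, $E\{\exp(|T|/M)\mid V\}\le2$ and $\Sigma\ge I_p/M$.

**(S2)** $\Theta$ is compact and convex, with diameter at most $M$. The point $\theta^*$ is at distance at least $1/M$ from its boundary. The functions $A_\theta$, $b_\theta$ and their first two $\theta$-derivatives are bounded by $M$, and $|\Psi(\theta)|\ge|\theta-\theta^*|/M$ on $\Theta$.

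**(S3)** The sets $\mathcal F$ and $\mathcal G$ are unions of finite subsets of the models, one subset per model. Each member of a model is within uniform distance $1/\nu$ of that model's subset. Response candidates and $\check\pi$ take values in $[1/M,1]$. Outcome candidates and $\check\mu$ are bounded by $M$. The symmetric matrix $\check\Sigma$ has eigenvalues in $[1/M,2M^2]$, and $|\check c|\le M^2+M$.

By S1 and S2, the true functions lie in these ranges.

**(S4)** Either a response model is correct for all large $N$, or no response model is correct and the following hold.

- All incorrect models are at $L^2(P)$-distance at least a fixed positive constant from the true function.
- The correct outcome models form a fixed finite set $\mathcal K$. Each has a compact convex parameter set and two bounded $\beta$-derivatives.
- For $k\in\mathcal K$, the true parameter $\beta_k$ is unique and interior, and the columns of $\dot\mu_k$ are linearly independent in $L^2(P)$.

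The first item is automatic for fixed lists of continuous models with compact parameter sets.

**(S5)** The quantities $\|\check\pi-\pi\|$, $\|\check\mu-\mu\|$, $\|\check\Sigma-\Sigma\|$ and $E\{(W-1)|\check c-c^*|^2\}$ tend to zero in probability.

## B Technical proofs

In expectations of fitted functions, the fits are held fixed. In pointwise arguments, the constant $C$ may also depend on $P$, $\bar w$ and the models.

### Proof of Theorem 1

Put $\omega^*=A/\pi$ if a response model is correct, and $\omega^*=W^{-1}E(Ae)e^\top\Sigma^{-1}$ otherwise. In both cases $\varphi=BS_{\theta^*}(\omega^*,\mu,c^*)$.

In the second case, the normalization of $e$ gives
$$E\{(\pi\omega^*-A)e\}=0.\tag{2}$$
Also, S4 gives $|\beta-\beta_k|\le C\|\mu_k(\cdot\,;\beta)-\mu\|$. By Taylor's theorem, each member $m$ of a correct model $k$ has an associated $h(m)\in\mathcal H_k$ such that
$$|h(m)|\le C\|m-\mu\|,\qquad\sup|m-\mu-e\,h(m)|\le C\|m-\mu\|^2.\tag{3}$$

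*The derivative of $\theta$.* Along any path, $\pi_t\to\pi$ uniformly, and
$$\frac{\mu_t-\mu}{t}=\frac{E\{(T-\mu)s_t\mid V\}}{1+tE(s_t\mid V)}$$
converges in $L^2$. Suppose no response model is correct at $P$. By S4, $\mu_t$ belongs to a model in $\mathcal K$ for small $t$. Then (3) yields
$$\mu_t=\mu+t\,eh+o(t)\quad\text{uniformly, for some }h\in\mathcal H.\tag{4}$$
In either case $E_t\{(\pi_t\omega^*-A)(\mu_t-\mu)\}=o(t)$, using (2) and (4) in the second. The implicit function theorem gives $\theta(P_t)-\theta^*=B\,E_tU_{\theta^*}+o(t)$. Applying (1) under $P_t$, we obtain
$$\theta(P_t)-\theta^*=E_t\varphi+o(t)=tE(\varphi s)+o(t).\tag{5}$$

*Construction of paths.* Let $s_1=B\{c^*+W(g-c^*)\}$, which is bounded. Since $E\{(W-1)(g-c^*)\mid X\}=0$, it has mean zero, and its conditional mean given the observed data is $\varphi_1$.

Let $\epsilon_t$ be $(T-\mu)1(|T-\mu|\le t^{-1/2})$, centered given $V$. By S1, the symmetric matrix $\Sigma_t=E\{(T-\mu)\epsilon_t^\top\mid V\}$ tends uniformly to $\Sigma$. Let $y\in\mathbb R^q$, and let $\gamma_t(v)/t$ converge uniformly to a bounded function $\gamma$. Keep the sampling and response mechanisms fixed, and multiply the density of $(V,Y)$ by
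$$(1+t\,y^\top s_1)(1+\gamma_t^\top\Sigma_t^{-1}\epsilon_t).$$
The new regression function is exactly $\mu+\gamma_t$. The score is $y^\top\varphi_1+\delta R\gamma^\top\Sigma^{-1}(T-\mu)$.

If a response model is correct, take $\gamma_t=tW\Sigma A^\top B^\top y/\pi$. This gives a path with score $y^\top\varphi_0$. Otherwise take $\gamma_t=\mu_k(\cdot\,;\beta_k+t\beta)-\mu$. Varying $k\in\mathcal K$ and $\beta$ gives paths with every score $y^\top\varphi_1+h^\top\psi$, where $y\in\mathbb R^q$ and $h\in\mathcal H$.

*Part (i).* The coordinates of $\varphi$ lie in the linear span of the scores, so (5) identifies $\varphi$ as the efficient influence function. Its covariance bounds that of every regular estimator from below, even for a nonconvex tangent cone (van der Vaart, 1998, Theorem 25.20, first assertion).

*Part (ii).* Suppose no response model is correct. Put prior masses $p_j$ on finitely many pairs $(y_j,h_j)$. Let $\mathcal L_{jN}$ be the likelihood ratio of path $j$ at $t=N^{-1/2}$. Because $\varphi_1$ and $\psi$ are uncorrelated and $E\psi^{\otimes2}=I_d$, (5) gives
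$$z_{jN}:=N^{1/2}\{\theta(P^j_t)-\theta^*\}\to\Omega_1y_j+\Lambda h_j .$$
Projection onto the convex hull of the $z_{jN}$ cannot increase any loss. For large $\kappa$, therefore,
$$\rho_N\ge E_P\min_z\sum_jp_j\mathcal L_{jN}|z-z_{jN}|^2 .$$

By local asymptotic normality, the likelihood ratios converge jointly to those of independent observations $N(\Omega_1y,\Omega_1)$ and $N(h,I_d)$. The displayed minimum is nonnegative and continuous in the ratios and the $z_{jN}$. Hence $\liminf\rho_N$ is at least the Gaussian Bayes risk for $\Omega_1y+\Lambda h$.

For a product prior, this is the sum of the two separate Bayes risks. By the minimax theorem, each Gaussian minimax risk is the supremum of its Bayes risks over finitely supported priors (Le Cam, 1986, Chap. 2). The two suprema are $\operatorname{tr}\Omega_1$ and $\mathcal R_0$. If a response model is correct, the same argument with scores $y^\top\varphi_0$ gives $\operatorname{tr}\Omega_0$.

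*Part (iii).* By (2), $E\{W\pi(A/\pi-\omega^*)\Sigma\omega^{*\top}\}=0$. Therefore
$$\Omega_0-\Omega=B\,E\{W\pi(A/\pi-\omega^*)\Sigma(A/\pi-\omega^*)^\top\}B^\top .$$
This is nonnegative and vanishes exactly when $A/\pi=\omega^*$. By the normalization of $e$, that is equivalent to the stated condition on $W\Sigma A^\top/\pi$.

The rule $\Lambda\xi$ has constant risk $|\Lambda|^2$, so $\mathcal R\le\operatorname{tr}\Omega$. If some $\mathcal H_k$ contains all rows of $\Lambda$, the minimax risk over that subspace is already $|\Lambda|^2$.

Otherwise, for each $k\in\mathcal K$, choose a unit vector $n_k\perp\mathcal H_k$ with $\Lambda n_k\ne0$. Consider
$$D_\varepsilon(\xi)=\Lambda\xi-\varepsilon\sum_{k\in\mathcal K}\Lambda n_k\tanh(n_k^\top\xi).$$
Gaussian integration by parts shows that its risk is
$$|\Lambda|^2-2\varepsilon\sum_k|\Lambda n_k|^2E\operatorname{sech}^2(n_k^\top\xi)+O(\varepsilon^2),$$
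uniformly in $h$. Every summand is nonnegative. For $h\in\mathcal H_k$, the variable $n_k^\top\xi$ is standard normal, so the $k$th summand is a positive constant. A small $\varepsilon>0$ thus gives $\mathcal R_0<|\Lambda|^2$. ∎

### Proof of Lemma 1

By regularity, (5) and Le Cam's third lemma, $\phi-(\varphi_\theta-F_0\varphi_\tau)$ is orthogonal to every score. It is therefore orthogonal to $\varphi_\theta-F_0\varphi_\tau$, whose coordinates lie in the span of the scores. The asymptotic covariance is then at least
$$E(\varphi_\theta-F_0\varphi_\tau)^{\otimes2}+F_0\Sigma_1F_0^\top/\rho .$$
Completing the square gives the minimum $\Omega_{\rm ext}$, at $F_0=\Omega_{\theta\tau}(\Omega_{\tau\tau}+\Sigma_1/\rho)^{-1}$. ∎

### Auxiliary lemmas

**Lemma 2.** *Fix $\bar w$, and let $L$ satisfy the conditions of Theorem 2(ii). There are estimates with the ranges in S3 that satisfy S5 at every law obeying Condition 1, S1 and S2, provided $\tilde\theta$ is consistent.*

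*Proof.* For each of the four ranges, enumerate the functions that are constant on finitely many dyadic cubes and on their complement, with values in a countable dense subset of the range. Under every law, these are $L^2$-dense among functions with that range. For $\check c$, use functions of $x$, or constants in Setting 2.

Over the first $N$ functions, minimize the $\mathbb P_1$-averages of
$$\delta W(R-f)^2,\quad\delta WR|T-m|^2,\quad\delta WR|(T-\check\mu)^{\otimes2}-\Sigma'|^2,\quad\delta W(W-1)|\tilde A\check\mu+b_{\tilde\theta}-c|^2$$
in $f$, $m$, $\Sigma'$ and $c$, respectively. Counting all possible $\check\mu$ and $\tilde\theta$, there are polynomially many losses, with a square-integrable envelope. Symmetrization and the sub-Gaussian maximal inequality bound their largest deviation from their means by $O_p\{(\log N/N_0)^{1/2}\}=o_p(1)$.

The first two population losses equal $\|f-\pi\|^2$ and $E(\pi|m-\mu|^2)$ up to additive constants. By density, $\check\pi$ and $\check\mu$ are consistent. Replacing $(\check\mu,\tilde\theta)$ by $(\mu,\theta^*)$ then changes the other two population losses by $o_p(1)$, uniformly. They become $E(\pi|\Sigma'-\Sigma|^2)$ and $E\{(W-1)|c-c^*|^2\}$ up to additive constants, and the same argument applies. ∎

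Consistency of $\tilde\theta$ is proved in (9) below without using S5.

**Lemma 3.** *Let $D_1,\dots,D_{N_0}$ be adapted to a sequence of units, with $|D_i|\le\delta_iW_if_i(V_i)(1+|T_i|)$. Suppose $f_i$ is determined by the past, $\|f_i\|\le s_2$ and $\sup f_i\le s_\infty$. Write $E_i$ for expectation given the past. Then*
$$E_i\exp(\eta D_i)\le1+\eta E_iD_i+C\eta^2\bar ws_2^2\qquad\text{for }|\eta|\le(C\bar ws_\infty)^{-1}.\tag{6}$$
*For each fixed $k_0$, with probability at least $1-2\exp(-k_0H)$,*
$$\Big|N_0^{-1}\sum_i(D_i-E_iD_i)\Big|\le C_{k_0}(\lambda s_2+\lambda^2s_\infty).\tag{7}$$

*Proof.* Since $E(\delta W^k\mid V,Y)=W^{k-1}$, S1 gives $E_i|D_i|^k\le k!\,C^k\bar w^{k-1}s_\infty^{k-2}s_2^2$ for $k\ge2$. Summing the exponential series proves (6).

Markov's inequality for the resulting exponential supermartingales bounds the left side of (7) by $C\eta\bar ws_2^2+k_0H/(\eta N_0)$, with the stated probability. Take $\eta=\min\{\lambda/(\bar ws_2),(C\bar ws_\infty)^{-1}\}$. ∎

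For either column of the table in Step 2, define
$$\bar\Delta(u,a)=E\Delta(u,a),\qquad\Gamma(u)=\max_{a\in\mathcal A}\bar\Delta(u,a),\qquad\bar Q(u)=E\{\pi(V)Q(V,u(V))\}.$$
Since $\mathcal A$ is symmetric, $\Gamma\ge0$.

**Lemma 4.** *Condition on parts 1 and 2. Suppose $\sup|a|\le C$ and $\|a\|\le Cr$ for all $a\in\mathcal A$, and let $L\ge L_0$. With probability at least $1-C\nu^{-2}$, every measurable $u$ with $|u|\le L$ satisfies*
$$Lr^2\bar Q(\bar u)+\Gamma(\bar u)\le Lr^2\bar Q(u)+\Gamma(u)+Cr^2.\tag{8}$$

*Proof.* Multiply the pointwise inequality defining $u_i$ by $\pi$ and integrate. This gives
$$Lr^2\bar Q(u_i)+\bar\Delta(u_i,a_i)\le Lr^2\bar Q(u)+\bar\Delta(u,a_i)\le Lr^2\bar Q(u)+\Gamma(u).$$

Lemma 3 applies to $\Delta_i(u_i,a)$ with $s_2=CLr$ and $s_\infty=CL$. The value $\eta=1/(\bar wL^2)$ is admissible for $L\ge L_0$. For $\Phi_i=\sum_a\exp\{\eta\sum_{j\le i}\Delta_j(u_j,a)\}$, (6) gives
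$$E_i\Phi_i\le\Phi_{i-1}\exp\{\eta\bar\Delta(u_i,a_i)+C\eta r^2\}.$$
We have $\log\Phi_0\le CH$ and $H/(\eta N_0)=r^2$. By Markov's inequality, with probability at least $1-\nu^{-2}$,
$$\max_aN_0^{-1}\sum_i\Delta_i(u_i,a)\le N_0^{-1}\sum_i\bar\Delta(u_i,a_i)+Cr^2 .$$
By (7) and a union bound, the left side is at least $\Gamma(\bar u)-Cr^2$, because $\bar\Delta$ is affine in $u$. Average the first inequality over $i$ and use convexity of $\bar Q$. ∎

### Proof of Theorem 2

We may assume that $L^4H/\nu$ is below a small constant, since otherwise (i) follows from the boundedness of $\Theta$. Then $1/\nu\le\lambda^2\le8LH/\nu$.

*A high-probability event.* Condition on part 1. Apply (7) to the loss differences, squared distances, balance statistics, $\tilde\Psi$ and $\tilde\Psi'$, for all possible net elements and values of $\tilde\theta$. There are at most $\exp(CH)$ such averages. The following therefore hold together with probability at least $1-C\nu^{-2}$, where we use $C\lambda s\le s^2/2+C'\lambda^2$.

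(a) For $f\in\mathcal F\cup\{\check\pi\}$,
$$C^{-1}\|f-\pi\|^2-C\lambda^2\le\ell_\pi(f)-\ell_\pi(\pi)\le C\|f-\pi\|^2+C\lambda^2 .$$
The same holds for $\ell_\mu$ on $\mathcal G\cup\{\check\mu\}$.

(b) The set $\hat{\mathcal G}$ contains every $m\in\mathcal G$ with $\|m-\hat\mu\|\le r/2$, and none with $\|m-\hat\mu\|>2r$. The same holds for $\hat{\mathcal F}$.

(c) For both lists, $|\max_a\mathbb P_2\Delta(u^0,a)-\Gamma(u^0)|\le C\lambda r$.

(d) On the net of $\Theta$, $|\tilde\Psi-\Psi|+|\tilde\Psi'-\Psi'|\le C\lambda+C\|\hat\pi-\pi\|\|\hat\mu-\mu\|$, by (1).

By (b), Lemma 4 applies. We work on the event where (a)–(d) and (8) hold.

*A correct list is not rejected.* If the response list is correct, (a) gives $\|\hat\pi-\pi\|\le C\lambda$ and $\ell_\pi(\hat\pi)\le\ell_\pi(\check\pi)+C\lambda^2$. The Cauchy–Schwarz inequality and (b) give $\Gamma(u^0)\le C\lambda r$. Since $\lambda r=r^2/L$, neither test rejects when $L\ge L_0$.

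In the same way, a correct outcome list has $\|\hat\mu-\mu\|\le C\lambda$ and is not rejected. One list is correct, so the bound in (d) is at most $C\lambda$. By S2,
$$|\tilde\theta-\theta^*|+|\tilde B-B|\le C\lambda.\tag{9}$$

*The bias.* In (8), take $u=\tilde A/\pi$ for the response list and $u=\mu$ for the outcome list. Both have $\Gamma(u)=0$ and $\bar Q(u)\le C$. Hence
$$\Gamma(\bar u)\le CLr^2,\qquad\bar Q(\bar u)\le C.\tag{10}$$
A list that is not rejected has $\Gamma(u^0)\le Cr^2$, by (c).

Suppose the outcome list is correct. Then $\hat m=\hat\mu$ and $\Gamma(\hat\omega)\le CLr^2$. By (b), $\hat{\mathcal G}$ contains a function uniformly within $1/\nu$ of $\mu$. Each coordinate of the bias term in (1) is therefore at most $\Gamma(\hat\omega)+CL/\nu$ in absolute value.

Suppose the response list is correct. Then $\hat\omega=\tilde A/\hat\pi$ and $\Gamma(\hat m)\le CLr^2$. The bias term equals $E\{\pi(1/\pi-1/\hat\pi)\tilde A(\hat m-\mu)\}$. Since $\hat{\mathcal F}$ contains a function uniformly within $1/\nu$ of $\pi$, each coordinate is at most $\Gamma(\hat m)+CL/\nu$ in absolute value.

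In both cases, $|E\hat S-\Psi(\tilde\theta)|\le CLr^2\le CL^4H/\nu$. By (9) and Taylor's theorem, $|\tilde\theta-\theta^*+\tilde B\Psi(\tilde\theta)|\le C\lambda^2$. Before projection onto $\Theta$, therefore,
$$\hat\theta_{\rm reg}-\theta^*=\tilde B(\mathbb P_4-E)\hat S+O(L^4H/\nu).\tag{11}$$
The second bound in (10) implies $E(W|\bar u|^2)\le C\bar w$. At most one of the two fits is replaced, so
$$E|\hat S|^k\le C\bar w^{k-1}L^{k-2},\qquad k=2,3,4.\tag{12}$$

*Part (i).* Apply (11) and (12) with $k=2$, conditionally on parts 1–3. Projection cannot increase the error, and the excluded event contributes $O(\nu^{-2})$.

*Part (ii).* Take any sequence of laws in $\mathcal M_N$, and condition on parts 1–3. The projection is inactive with probability tending to one. Let $\sigma^2$ be the variance of $(\tilde B\hat S)_j$, and put $\bar\sigma^2=\sigma^2+\bar w/L$.

The remainder in (11), divided by $\bar\sigma N_4^{-1/2}$, is $O(L^{9/2}H\nu^{-1/2})=o(1)$. With the same normalization, (12) bounds the sum of third absolute moments of the summands by $CL^{5/2}\nu^{-1/2}=o(1)$. Every subsequential limit of the normalized error is therefore centered normal with variance at most one.

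The variable $\hat\Omega_{jj}$ has conditional mean at least $\sigma^2$. Its conditional standard deviation is at most $C\bar wL\nu^{-1/2}=o(\bar w/L)$. Thus $\hat\Omega_{jj}+\bar w/L\ge\bar\sigma^2\{1-o_p(1)\}$, which proves the coverage claim.

*Part (iii).* It suffices to show that $\|\hat\omega-\omega^*\|+\|\hat m-\mu\|\to0$ in probability. Indeed, one of $\hat\omega$ and $\hat m$ is bounded by a constant. With S5 and (9), the convergence then gives $E|\tilde B\hat S-\varphi|^2\to0$ in probability. The expansion and consistency of $\hat\Omega$ follow from (11) and $N_4/N\to1$. Regularity follows from (5) and Le Cam's third lemma.

Suppose first that a response model is correct. Then $\hat\omega=\tilde A/\hat\pi\to A/\pi$ in $L^2$. If the outcome list is not rejected, (a) gives $\|\hat m-\mu\|\le C(\|\check\mu-\mu\|+r)$. If it is rejected, (8) with $u=\mu$ gives $\|\hat m-\mu\|\le C(\|\check\mu-\mu\|+L^{-1/2})$. Both bounds tend to zero.

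Suppose next that no response model is correct. By (a), accepting the response list would imply $\|\hat\pi-\pi\|\le C(\|\check\pi-\pi\|+r)$. By S4 and S5, it is therefore rejected with probability tending to one. Then $\hat m=\hat\mu\to\mu$ and $\hat\omega=\bar u$.

Define $\tilde\omega$ as $\omega^*$ with $\tilde A$ in place of $A$. It is bounded, converges uniformly to $\omega^*$, and satisfies (2) with $\tilde A$. By (b) and S4, every element of $\hat{\mathcal G}$ eventually belongs to a correct model. Equations (2) and (3) give $\Gamma(\tilde\omega)\le Cr^2$, so (8) yields
$$\bar Q(\bar u)\le\bar Q(\tilde\omega)+C/L.\tag{13}$$

For $k\in\mathcal K$ and a unit vector $\beta$, take net approximations to $\mu$ and to $\mu_k(\cdot\,;\beta_k+\lambda\beta)$. Both lie in $\hat{\mathcal G}$, by (b). Their difference is $\lambda\dot\mu_k\beta+O(\lambda^2)$, uniformly. Hence (10) gives
$$E\{(\pi\bar u-\tilde A)\dot\mu_k\}=O(Lr^2/\lambda)=O(L^3\lambda)=o(1).$$
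It follows that $E\{\pi(\bar u-\tilde\omega)e\}\to0$. Now expand the quadratic form:
$$\bar Q(\bar u-\tilde\omega)=\bar Q(\bar u)-\bar Q(\tilde\omega)-2\bar w^{-1}E[\pi W\operatorname{tr}\{(\bar u-\tilde\omega)\check\Sigma\tilde\omega^\top\}].$$
Since $\|\bar u\|\le C$, replacing $\check\Sigma$ by $\Sigma$ changes the last term by $o_p(1)$. That term then tends to zero, because $W\Sigma\tilde\omega^\top=e\,E(\tilde Ae)^\top$. By (13), $\bar Q(\bar u-\tilde\omega)\to0$, and thus $\|\bar u-\omega^*\|\to0$ in probability. ∎

### Proof of Theorem 3

Take $W=\bar w$, $Z$ constant, $Y\in\{-1,1\}$ and $\Theta=[-1,1]$. Let $X$ be uniform on $[0,1]$, with Rademacher functions $\chi_j(X)$. Let $P_0$ have $\pi=1/2$ and $\mu=0$, and include these functions in their respective lists.

The laws with $\pi=1/2$ and constant $\mu=\pm c_0\nu^{-1/2}$ belong to $\mathcal M_N$ for a small constant $c_0$. Their $N$-unit Kullback–Leibler divergence is $O(c_0^2)$. The two-point inequality gives the term $\nu^{-1/2}$, which settles the case $\max(J,K)\le2$.

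Otherwise put $J'=\max(J,K)-1$ and $\varepsilon^2=\min\{1/16,\ \log J'/(3\nu)\}$. For $j\le J'$, let $P_j$ have
$$\pi=(1+\varepsilon\chi_j)/2,\qquad\mu=\varepsilon\chi_j/(1+\varepsilon\chi_j).$$
Fill the longer list with the corresponding $J'$ functions, and pad the other with repetitions. Every $P_j$ belongs to $\mathcal M_N$ and has mean $-\varepsilon^2/(1-\varepsilon^2)$.

The one-unit likelihood ratio to $P_0$ is $1+\varepsilon\chi_j(X)\Upsilon$, where $\Upsilon=\delta\{R(1+Y)-(1-R)\}$. Under $P_0$, the variable $\Upsilon$ is independent of $X$, with mean zero and variance $3/(2\bar w)$. The chi-squared divergence of the uniform mixture of the $P_j^N$ from $P_0^N$ is thus
$$\frac{\{1+3\varepsilon^2/(2\bar w)\}^N-1}{J'}\le(J')^{-1/2}.$$
The two-point inequality gives a risk of at least $\varepsilon^2/C$, which proves the first claim.

Under the additional hypothesis, $J'\to\infty$ and $\liminf N^{1/2}\varepsilon^2>0$. The mixture and $P_0^N$ then merge in total variation. Under the mixture, the studentized center of the interval is still asymptotically standard normal around zero. The true mean is bounded away from zero in standard-error units. The average coverage over the $P_j$ therefore has upper limit below $1-\alpha$. ∎

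### Proof of Theorem 4

By Theorem 1(ii), only the upper bound is needed. It suffices to treat one path and one $\kappa$. Put $t=N^{-1/2}$. By contiguity, orders in probability established under $P$ also hold under $P_t$.

If a response model is correct, then $\hat\theta_{\rm mm}=\hat\theta_{\rm reg}$ with probability tending to one, and Theorem 2(iii) gives the result. Assume from now on that no response model is correct. The response list is then rejected with probability tending to one. Write $O^*(a_N)$ for $O_p(a_N\log^CN)$ with some $C$, so that $r=O^*(N^{-1/2})$.

*The estimated coordinates.* By (b) and S4, with probability tending to one, the models represented in $\hat{\mathcal G}$ are exactly those in $\mathcal K$. With $G=(\dot\mu_k)_{k\in\mathcal K}$, we then have $\sup|\hat G-G|\le Cr$, and $\sup|m-\mu|\le Cr$ for all $m\in\hat{\mathcal G}$. Chebyshev's inequality gives
$$\hat{\mathcal J}=E(\delta R\,G^\top\check\Sigma^{-1}\Sigma\check\Sigma^{-1}G)+O^*(N^{-1/2}).$$
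The expectation has rank at most $d$, whatever the rate of $\check\Sigma$. It converges to $E(\delta R\,G^\top\Sigma^{-1}G)$, which has rank $d$. Exactly $d$ eigenvalues are therefore retained with probability tending to one, and they are bounded away from zero.

Thus $\hat O$ is bounded and $\hat O^\top\hat{\mathcal J}\hat O=I_d$. Write $G\hat O=e\,\Xi$ for a $d\times d$ matrix $\Xi$, and put $\Xi_1=\mathbb P_3\delta RF^\top e$. Then
$$\Xi^\top\Xi\to I_d,\quad\|F-\Sigma^{-1}e\Xi\|\to0,\quad\Xi_1-\Xi^\top\to0,\quad\hat\Lambda-\Lambda\Xi\to0\tag{14}$$
in probability. By (3), uniformly over $m\in\hat{\mathcal G}$,
$$z(m)=z(\mu)+\Xi_1N_4^{1/2}h(m)+O^*(N^{-1/2}),\qquad|z(m)-z(\mu)|=O^*(1).\tag{15}$$

*The estimated Gaussian risk.* Let $\hat{\mathcal R}_0$ be the maximum risk of $\hat D$ in the finite problem that defines it. We claim that
$$\hat{\mathcal R}_0\le\mathcal R_0+o_p(1).\tag{16}$$

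Rules may be confined to a ball of radius $O^*(1)$ around $\hat\Lambda z(\mu)$. The total variation distance between $N(z,I)$ and $N(z',I)$ is at most $|z-z'|$. Removing the remainder in (15) therefore changes the minimax risk by $o_p(1)$. It is thus enough to bound the minimax risk over the whole set $z(\mu)+\Xi_1\mathcal H$.

Translate the observation and multiply it by $\Xi_1^{-1}$. The problem becomes that of estimating $\Lambda'h$, with $\Lambda'=\hat\Lambda\Xi_1$, from a normal vector with mean $h\in\mathcal H$ and covariance at most $\sigma^2I_d$. By (14), $\Lambda'\to\Lambda$, and we may take $\sigma\to1$.

Add independent noise to make the covariance exactly $\sigma^2I_d$. Since $\mathcal H$ is a cone, the minimax risk for $\Lambda h$ is then $\sigma^2\mathcal R_0$. Estimate $(\Lambda'-\Lambda)h$ linearly. Minkowski's inequality bounds the total minimax risk by $\sigma^2(\mathcal R_0^{1/2}+|\Lambda'-\Lambda|)^2$, which proves (16).

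*An expansion under $P_t$.* Under $P$,
$$\hat\xi-z(\mu)=N_4^{1/2}\mathbb P_4\delta RF^\top(T-\mu)+N_4^{1/2}(\mathbb P_4-\mathbb P_3)\delta RF^\top(\mu-\hat\mu).$$
After factoring out $\hat O$, Chebyshev's inequality shows that the second term is $O^*(N^{-1/2})$. The first is conditionally centered, and equals $\Xi^\top N_4^{1/2}\mathbb P_4\psi+o_p(1)$ by (14). Theorem 2(iii) now gives
$$N_4^{1/2}(\hat\theta_{\rm reg}-\theta^*)=N_4^{1/2}\mathbb P_4\varphi_1+\hat\Lambda\{\hat\xi-z(\mu)\}+o_p(1).$$

Let $h$ be as in (4). Then $E_t\psi=th+o(t)$, so (5) gives $\theta(P_t)-\theta^*=E_t\varphi_1+t\Lambda h+o(t)$. By (4) and (14), $\hat\Lambda\{z(\mu_t)-z(\mu)\}=\Lambda h+o_p(1)$.

By (b), a net approximation $m_t$ of $\mu_t$ belongs to $\hat{\mathcal G}$. The point $z_t=z(m_t)$ equals $z(\mu_t)+O_p(N^{-1/2})$. Put $\hat\phi=N_4^{1/2}(\mathbb P_4-E_t)\varphi_1$. Combining these facts,
$$N_4^{1/2}\{\hat\theta_{\rm mm}-\theta(P_t)\}=\hat\phi+\hat D(\hat\xi)-\hat\Lambda z_t+o_p(1).\tag{17}$$

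*Gaussian approximation.* Condition on parts 1–3 under $P_t$. The vector $(\hat\phi,\hat\xi)$ is a normalized sum of independent, identically distributed terms with bounded third moments. Its mean and covariance are
$$(0,z_t)+O^*(N^{-1/2}),\qquad\operatorname{diag}(\Omega_1,I_d)+O^*(N^{-1/2}).\tag{18}$$
To verify this, note that $\sup|\mu_t-\hat\mu|=O^*(N^{-1/2})$ and $|E_tf-Ef|\le Ct(E|f|^2)^{1/2}$ for every $f$.

- The mean of $\hat\xi$ is $N_4^{1/2}E_t\delta RF^\top(\mu_t-\hat\mu)$. Replacing $E_t$ by $E$, and then by $\mathbb P_3$, costs $O^*(N^{-1/2})$.
- The covariance of $\hat\xi$ is $\hat O^\top\hat{\mathcal J}\hat O+O^*(N^{-1/2})$, by the same two replacements.
- The cross-covariance is $O(\sup|\mu_t-\hat\mu|)$, because $\varphi_1$ depends only on $(V,\delta)$.

Choose a smooth function $\ell$, constant outside a ball, with $\min(\kappa,|x|^2)\le\ell(x)\le|x|^2$. The derivatives of $\hat D$ are $\hat\Lambda$ times posterior cumulants of order at least two. By (15), the prior's support has diameter $O^*(1)$. The first three derivatives of
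$$(\phi,\xi)\mapsto\ell\{\phi+\hat D(\xi)-\hat\Lambda z_t\}$$
are therefore uniformly $O^*(1)$.

Replace the summands one at a time by Gaussian vectors with the same first two moments. By a third-order Taylor expansion, this changes the conditional expectation of the function by $O^*(N^{-1/2})$. Removing the errors in (18) costs the same order, by interpolation of the Gaussian mean and covariance.

For independent $\phi\sim N(0,\Omega_1)$ and $\xi\sim N(z_t,I_d)$, the expectation is at most $\operatorname{tr}\Omega_1+\hat{\mathcal R}_0$. Since $\ell$ is bounded and Lipschitz, (16), (17) and $N_4/N\to1$ give
$$\limsup_NE_{P_t}\min\{\kappa,N|\hat\theta_{\rm mm}-\theta(P_t)|^2\}\le\operatorname{tr}\Omega_1+\mathcal R_0=\mathcal R.\qquad∎$$

### Proof of Theorem 5

By Theorem 2(iii), $\hat\theta_{\rm ext}$ has the expansion in Section 3.2 with $F_0=\Omega_{\theta\tau}(\Omega_{\tau\tau}+\Sigma_1/\rho)^{-1}$ and $\phi=\varphi_\theta-F_0\varphi_\tau$. Independence of the two sources gives the stated normal limit. Regularity follows from (5), Le Cam's third lemma and the regularity of $\tilde\tau$. ∎
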